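# Kronecker Sum Graphical Models with Hidden Nodes on Every Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor graphical lasso (TeraLasso) models the precision matrix of a $K$-way array as a Kronecker sum and assumes that the whole array is observed. This paper treats the case where only a sub-array is observed, so that every axis has an unknown and unlimited number of hidden nodes. We show that for $K\ge3$ the factor graphs among the observed nodes can still be estimated, in polynomial time and from a single sample. No axis has to be complete or known, and no sparsity, low rank or incoherence is assumed. Instead, each observed window must reflect an interval of the spectrum of its factor. When these intervals cover the spectra, the minimax error from $n$ cubical arrays of side $d$ is $(nd^{K-2})^{-\gamma/2}$ up to logarithms, where $\gamma\in(0,1)$ is an explicit harmonic measure. For $K=2$ the same assumptions admit no uniformly consistent estimator. The proofs rest on a rigidity property of the kernel $1/(x_1+\dots+x_K)$ that requires three or more variables.

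## 1 Introduction

A multiway data set is usually a window on a larger system: some locations, some time points, some people. Greenewald, Zhou and Hero (2019), hereafter GZH, showed that a Kronecker sum precision matrix lets one learn a conditional independence graph for each axis from very few replicates. Their own application uses a $10\times20$ patch of a $144\times73$ global grid, over a short run of days.

The Kronecker sum model is not preserved by passing to a window. Hidden indices on any one axis confound the observed variables, and they also destroy the Kronecker sum form. It is therefore unclear whether the factor graphs can be learned from such data at all. With independent replicates, or under a Kronecker product model, a window reveals only a Schur complement of each factor. We show that the Kronecker sum behaves differently once it has three axes.

### 1.1 The partially observed Kronecker sum model

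Let $\bar X\in\mathbb R^{N_1\times\dots\times N_K}$ be a centered Gaussian array with precision matrix
$$\Omega=\Psi_1\oplus\dots\oplus\Psi_K=\sum_k I\otimes\dots\otimes\Psi_k\otimes\dots\otimes I .$$
We observe $n\ge1$ independent copies of its restriction $X$ to $O_1\times\dots\times O_K$, where $O_k\subseteq\{1,\dots,N_k\}$ has $d_k$ elements. Put $p=\prod_kd_k$ and $d=\max_kd_k$. The factors and the sizes $N_k$ are unknown.

The targets are the principal submatrices $\Psi_k^O$ of $\Psi_k$ on $O_k$. Their off-diagonal zeros express conditional independence given the rest of $\bar X$, *including its hidden entries*.

We prove four things.

- For $K\ge3$, the covariance of the window generically determines the whole model, with up to quadratically many hidden nodes (Theorem 1).
- With no limit on the number of hidden nodes, a polynomial-time estimator recovers each $\Psi_k^O$, up to a multiple of the identity, at a polynomial rate. One sample is enough (Theorems 2 and 3).
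- Its rate is minimax optimal up to logarithms (Theorem 4).
- The task is impossible for $K=2$ (Theorem 5).

### 1.2 Relevant prior work

The matrix model is due to Kalaitzis et al. (2013). The rates of GZH were sharpened by Zhou and Greenewald (2023), and Shi and Mishne (2024) treat Laplacian factors. In all of these works the observed array itself has a Kronecker sum precision matrix.

The standard approach to hidden Gaussian variables splits the marginal precision matrix into sparse and low-rank parts (Chandrasekaran, Parrilo and Willsky, 2012; Meng, Eriksson and Hero, 2014). It needs few hidden variables and an incoherence condition.

Closer in spirit is work on partially observed network time series (Matta, Santos and Sayed, 2020). Chen, Wang and Shen (2022) recover the observed block of a symmetric autoregression from two lagged covariances, with any number of hidden nodes. Similarly, Dos Santos Ferreira et al. (2016) use a known Euclidean factor to supply a spectral parameter in an inverse problem on a product manifold. Both arguments rely on an axis that is known. No such axis is available here.

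Several tools are borrowed. The integral formula (1) and the resulting low Kronecker rank appear in Grasedyck (2004). Our spectral steps adapt the rearranged covariance of Tsiligkaridis and Hero (2013) and the orthogonal iteration of De Lathauwer et al. (2000). The gain from a third axis echoes Kruskal (1977), and solutions of the homogeneous version of (3) are known in algebra as derivations of a tensor (Brooksbank et al., 2022). Lemma 2 is a version of the classical two-constants theorem; see Trefethen (2020).

### 1.3 Rationale for a third axis

We estimate the factors by solving a linear equation. The difference of two solutions gives functions $g_k$ with
$$g_1(x_1,s)+\dots+g_K(x_K,s)=0,\qquad s=x_1+\dots+x_K,$$
where $x_k$ ranges over the spectrum of $\Psi_k$. If $K=2$, the pair $(x_1,s)$ determines $x_2$, and any $g_1$ can be cancelled. If $K\ge3$, this is Pexider's functional equation, and each $g_k$ must be affine in its first argument. The edge weights are read off at $s=\infty$. The cost of continuing analytically to that point sets the rate.

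**Outline.** Section 2 fixes notation and Section 3 defines the estimator. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Notation and Preliminaries

Let $\mathcal H_k$ be the space of real symmetric $d_k\times d_k$ matrices, with inner product $\langle V,W\rangle=\operatorname{tr}(VW)/d_k$ and norm $|W|=\|W\|_F/\sqrt{d_k}$. Then $|I|=1$ and $|W|\le\|W\|_2\le\sqrt{d_k}\,|W|$. We write $\operatorname{offd}(W)$ for the off-diagonal part of $W$.

The space $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_K$ consists of $p\times p$ matrices, with inner product $\operatorname{tr}(VW)/p$. A linear operator $L_k$ on $\mathcal H_k$ acts on $\mathcal H$ through the $k$th factor, and $\oplus L$ denotes $L_1+\dots+L_K$. Operator norms are written $\|L_k\|$, and $P^\perp=1-P$ for an orthogonal projection $P$. Let $\hat S$ be the orthogonal projection onto $\mathcal H$ of the sample covariance of $\operatorname{vec}X$.

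For a function $f$ put $\Phi_kf=[f(\Psi_k)]^O$. Thus $\Phi_k1=I$ and $\Phi_kx=\Psi_k^O$, and $\|\Phi_kf\|_2$ is at most the maximum of $|f|$ on the spectrum. The covariance of the window is
$$\Sigma=(\Phi_1\otimes\dots\otimes\Phi_K)\Big[\frac1{x_1+\dots+x_K}\Big]=\int_0^\infty\bigotimes_k\Phi_k[e^{-tx}]\,dt .\tag{1}$$

Fix compact intervals $J_k\subseteq E_k=[\alpha_k,\beta_k]\subset(0,\infty)$ of positive length, and set
$$s_0=\sum_k\alpha_k,\qquad s_1=\sum_k\beta_k,\qquad\Lambda=\max_k(\beta_k-\alpha_k).$$
The positive constants $c,C,C_0,\theta$ depend only on $K$ and these intervals. All but $C_0$ may change between occurrences.

For disjoint compact real intervals $A,B$, let $\omega_{A,B}$ be the continuous function on the Riemann sphere that equals $0$ on $A$, equals $1$ on $B$, and is harmonic elsewhere. Our exponent is
$$\gamma=\omega_{[-\Lambda,0],\,[s_0,s_1-\Lambda]}(\infty)=\frac{\int_{-\infty}^{-\Lambda}\Delta(x)^{-1/2}dx}{\int_0^{s_0}\Delta(x)^{-1/2}dx},\tag{2}$$
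where $\Delta(x)=x(x+\Lambda)(x-s_0)(x-s_1+\Lambda)$. If $K\ge3$ and the $E_k$ have equal length, the second interval in (2) is the longer one. Symmetry and the maximum principle then give $\gamma>1/2$.

## 3 Models and Methods

### 3.1 A lifted Sylvester equation

The identity $\Omega\Omega^{-1}=I$ does not restrict to a window, because $\Phi_k$ is not multiplicative. Suppose, however, that there are operators $L_k$ on $\mathcal H_k$ with $L_k\Phi_kf=\Phi_k(xf)$. Then (1) gives
$$(\oplus L)\,\Sigma=I_p,\qquad L_kI=\Psi_k^O .\tag{3}$$
The first equation is linear in the unknown operators and involves only the observed covariance. It leads to exact identifiability.

**Theorem 1 (Identifiability).** *Let $K\ge3$ and $N_k=N$ for all $k$, with $4\le N\le\min_kd_k(d_k+1)/2$. For Lebesgue-almost all positive definite $\Psi_1,\dots,\Psi_K$ the following holds. Every model with at most $N$ nodes per axis and the same $\Sigma$ has factors $U_k\Psi_kU_k^T+a_kI$, where $\sum_ka_k=0$ and each $U_k$ is orthogonal and fixes the observed coordinates.*

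Theorem 1 gives no stability, and with more hidden nodes exact operators $L_k$ need not exist. The estimator therefore solves (3) approximately, under a norm constraint.

### 3.2 The estimator

For each $k$ fix some $l=l(k)\ne k$. Define $\hat R_k:\mathcal H_l\to\mathcal H_k$ by
$$\langle V,\hat R_kW\rangle=\langle\hat S,\;V\otimes W\otimes I\otimes\dots\otimes I\rangle,$$
with $V$ in position $k$ and $W$ in position $l$. Define $R_k$ from $\Sigma$ in the same way.

**Algorithm 1** (parameters $r$ and $M$). Throughout, $P_k$ is the orthogonal projection onto $\mathcal V_k\subseteq\mathcal H_k$.

1. Let $\mathcal V_k$ be the span of the $r+1$ leading left singular vectors of $\hat R_k$.
2. Repeat $r$ times, simultaneously for all $k$: enlarge $\mathcal V_k$ by the $r+1$ leading left singular vectors of the mode-$k$ unfolding of $(\prod_{j\ne k}P_j)\hat S$.
3. Put $\tilde\Sigma=P_1\cdots P_K\hat S$. Let $(\hat L_k)$ minimize $|(\oplus L)\tilde\Sigma-I_p|$ subject to $\|L_k\|\le M$ for all $k$.
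4. Return $\hat\Psi_k=\hat L_kI$.

Step 3 is a convex program, and it need only be solved to the accuracy $\varepsilon$ of (A3) below. For fixed $K$ the running time is polynomial in $n$, $p$ and the tuning parameters. It does not depend on the $N_k$.

## 4 High Dimensional Consistency

Let $M,r\ge2$, and let $\mathcal P_r$ be the real polynomials of degree at most $r$. We assume:

**(A1)** The spectrum of $\Psi_k$ lies in $E_k$.

**(A2)** For all $k$ and all $q\in\mathcal P_r$,
$$\sup_{J_k}|q|\le M|\Phi_kq|\qquad\text{and}\qquad|\Phi_k(xq)|\le M|\Phi_kq| .$$

**(A3)** For a sufficiently large $C_0$, the number $\varepsilon$ satisfies
$$C_0\,\frac{d\log^K(2d)}{\sqrt{np}}\le\varepsilon\le\frac12\qquad\text{and}\qquad r\ge C_0\log(1/\varepsilon).$$

Some condition like (A2) is needed. If $\Psi_2,\dots,\Psi_K$ are multiples of the identity, the data are independent replicates of a latent variable model, and $\Psi_1^O$ is not identifiable. Section 4.2 verifies (A2) in examples.

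### 4.1 Error bounds

**Theorem 2 (Factorwise error bound).** *Let $K\ge3$ and assume (A1)–(A3). With probability at least $1-e^{-d}$, for all $k$,*
$$\frac{\|\operatorname{offd}(\hat\Psi_k-\Psi_k^O)\|_F}{\sqrt{d_k}}\le\min_{a\in\mathbb R}|\hat\Psi_k-\Psi_k^O-aI|\le(Mr)^C\varepsilon^{\theta}.$$
*If $J_k=E_k$ for all $k$, this holds with $\theta=\gamma$.*

For exact graph recovery we add one step. Let $Q_k$ project onto the left singular vectors of $\hat R_k$ with singular value at least $\varepsilon^{1/4}$, and put $\check\Psi_k=Q_k\hat\Psi_k$.

**Theorem 3 (Spectral norm bound and support recovery).** *Assume in addition that $J_k=E_k$ for all $k$ and $\varepsilon\le d^{-3/8}$. With probability at least $1-2e^{-d}$, for all $k$,*
$$\min_{a\in\mathbb R}\|\check\Psi_k-\Psi_k^O-aI\|_2\le(Mr)^C\varepsilon^\theta .$$
*Thresholding the off-diagonal entries at this level recovers the graph of $\Psi_k^O$ exactly, provided its nonzero off-diagonal entries exceed twice this level in absolute value.*

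**Single sample convergence.** Let $n=1$ and $d_k=d$, with $M$ polylogarithmic in $d$. Then $\varepsilon$ can be taken of order $d^{1-K/2}$ up to logarithms, and $r\asymp\log d$. Both errors tend to zero polynomially for every $K\ge3$.

**Comparison to TeraLasso.** For dense factors with no hidden nodes, the factorwise bound in Theorem 2 of GZH is $d/\sqrt{np}$ up to logarithms. Hidden nodes replace this by its $\gamma$th power, however many of them there are.

### 4.2 Windows satisfying (A2)

If $J_k=E_k$, the second inequality in (A2) follows from the first, after multiplying $M$ by a constant. It then suffices that a fixed fraction of the observed nodes satisfies the first inequality. The other nodes may be confounded arbitrarily, subject to (A1).

Random windows inherit (A2) from the full factor. We drop the index $k$ and write $\|q\|_\Psi^2=N^{-1}\operatorname{tr}q(\Psi)^2$.

**Proposition 1.** *Suppose $\sup_J|q|\le M_0\|q\|_\Psi$ and $\sup_E|q|\le M_1\|q\|_\Psi$ on $\mathcal P_r$. Let nodes be observed independently, with unknown and possibly unequal probabilities of at least $\pi_0$. Then (A2) holds with $M=CM_0/\pi_0$, with probability at least $1-2\cdot9^{r+1}\exp\{-\pi_0^4N/(32M_1^4)\}$.*

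Chebyshev's growth bound always allows $M_1=C^rM_0$. Here are three examples.

- For a tridiagonal Toeplitz factor (an AR(1) chain) and $r<N$, Gauss–Chebyshev quadrature gives $J=E$ and $M_0=M_1\le Cr^{3/2}$.
- For a shifted adjacency matrix of a regular graph of fixed degree and girth above $2r$, the first $2r$ spectral moments are those of the Kesten–McKay law. So $M_0=O(r)$ on any interval $J$ inside its bulk.
- Suppose the spectral distributions converge to a law whose absolutely continuous part has density bounded below on $J$. Then $M_0=O(r)$ if $r$ grows slowly enough, and Theorem 2 gives consistency. Gaps, atoms and outliers within $E$ are allowed.

## 5 Lower Bounds

Let $\mathcal M(d,r)$ be the class of models with $d_k=d$ and $J_k=E_k$ for all $k$ that satisfy (A1) and (A2) with $M=r$. In both theorems, $C\le r\le d/5$ and $n\ge1$ is arbitrary.

**Theorem 4 (The exponent $\gamma$ is optimal).** *Let $K\ge3$. For every estimator there is a model in $\mathcal M(d,r)$ under which, with probability at least $1/2$,*
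$$\max_k|\operatorname{offd}(\hat\Psi_k-\Psi_k^O)|\ge c\,(d/\sqrt{np})^{\gamma}.$$

Take $n$ at most polynomial in $d$, with the smallest $\varepsilon$ and $r$ allowed by (A3). Theorems 2 and 4 then show that the minimax rate is $(nd^{K-2})^{-\gamma/2}$, up to a power of $\log d$.

**Theorem 5 (Two axes do not suffice).** *Let $K=2$. For every estimator there is a model in $\mathcal M(d,r)$ under which $|\operatorname{offd}(\hat\Psi_1-\Psi_1^O)|\ge c$ with probability at least $1/3$.*

## 6 Conclusion

Going from two axes to three changes what the Kronecker sum model can identify. Three incomplete axes remove one another's confounding, at a statistical cost given by a harmonic measure.

The results have limits. The data are Gaussian, and the constants depend on the spectral intervals. The exponent is proved optimal only for equal dimensions and $J_k=E_k$. The lower bounds allow dense factors, so sparsity might improve the rate or help when $K=2$. The power of $Mr$ has not been optimized, and the estimator has not been tested numerically.

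# Appendices

## A Appendix outline

Appendix B proves Theorem 2 from five lemmas, which are proved in Appendices C–E. Appendix F proves Theorem 3 and Proposition 1, Appendix G the lower bounds, and Appendix H Theorem 1.

We write $a\lesssim b$ for $a\le(Mr)^Cb$. Spaces are complexified when needed. The following objects are used throughout.

**Polynomial approximation.** The Chebyshev series of $1/s$ on $[s_0,s_1]$ converges geometrically, as do its derivatives. By (A3) there is therefore $u\in\mathcal P_r$ such that $u(s)-1/s$ and its first two derivatives are at most $\varepsilon$ in absolute value on $[s_0,s_1]$. Let $\Sigma^0$ be the window of $u(\Omega)$, and put $\mathcal U_k=\Phi_k\mathcal P_r$. Then
$$\Sigma^0\in\mathcal U_1\otimes\dots\otimes\mathcal U_K,\qquad|\Sigma-\Sigma^0|\le\varepsilon .$$

**Evaluation functionals.** By (A2), $\Phi_k$ is injective on $\mathcal P_r$; in particular $r<d^2$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal U_k$. For $W\in\mathcal H_k$ write $\Pi_kW=\Phi_kq$ with $q\in\mathcal P_r$, and set $\lambda_{k,x}(W)=q(x)$. For $x\in J_k$ this functional has norm at most $M$. By Markov's inequality for polynomials, its first two derivatives in $x$ have norm $\lesssim1$.

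**Resolvents.** Put $G_k(z)=\Phi_k[(x+z)^{-1}]$ and $Z_k=\sum_{j\ne k}J_j$. The function $G_k$ is analytic off $-E_k$, and its $i$th derivative has norm at most $i!\operatorname{dist}(z,-E_k)^{-i-1}$. At infinity, $G_k(z)=I/z-\Psi_k^O/z^2+O(z^{-3})$.

## B Proof of Theorem 2

**Lemma 1 (Concentration).** *There is an event $\mathcal A$ of probability at least $1-e^{-d}$ on which, for all $W_k\in\mathcal H_k$,*
$$|\langle\hat S-\Sigma,\,W_1\otimes\dots\otimes W_K\rangle|\le\varepsilon\prod_k|W_k| .$$

**Lemma 2 (Continuation).** *Let $A,B$ be disjoint compact intervals determined by the $E_k$ and $J_k$. Let $f$ be Hilbert-space valued and analytic off $A$, including at $\infty$. Suppose $|f(z)|\lesssim1+\operatorname{dist}(z,A)^{-3}$, and $|f|\lesssim\eta$ on $B$ for some $\eta\ge\varepsilon$. Then $|f(z)|\lesssim\eta^{\omega_{A,B}(z)}$ on any fixed compact subset of the sphere disjoint from $A$.*

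**Lemma 3 (Initialization).** *If $P$ is an orthogonal projection on $\mathcal H_k$ and $\|P^\perp R_k\|\le\tau$ with $\tau\ge\varepsilon$, then*
$$|P^\perp\Sigma|+|P^\perp I|+|P^\perp\Psi_k^O|\lesssim\tau^\theta .$$

**Lemma 4 (Refinement).** *Suppose $J_k=E_k$ for all $k$. On $\mathcal A$, the projections at the end of Step 2 satisfy $|P_k^\perp\Sigma|\lesssim\varepsilon$.*

**Lemma 5 (Rigidity).** *Let $K\ge3$. Suppose $\|D_k\|\le2M$ for all $k$ and $|(\oplus D)\Sigma|\lesssim\eta$, with $\eta\ge\varepsilon$. Then $\min_a|D_kI-aI|\lesssim\eta^\theta$ for all $k$. If $J_k=E_k$ for all $k$, this holds with $\theta=\gamma$.*

*Proof of Theorem 2.* Work on $\mathcal A$, where $\|\hat R_k-R_k\|\le\varepsilon$. Replacing $\Sigma$ by $\Sigma^0$ changes $R_k$ by at most $\varepsilon$ and gives an operator $R_k^0$ of rank at most $r+1$. So after Step 1 we have $\|P_k^\perp R_k\|\le3\varepsilon$. Put
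$$\delta=\max\{\varepsilon,\ \max_k|P_k^\perp\Sigma|\}.\tag{4}$$
Lemma 3 gives $\delta\lesssim\varepsilon^\theta$, and Step 2 cannot increase $\delta$. If all $J_k=E_k$, Lemma 4 gives $\delta\lesssim\varepsilon$ after Step 2.

Since $\dim\mathcal V_k\le(r+1)^2$, expanding in an orthonormal product basis gives
$$|\tilde\Sigma-\Sigma|\le(r+1)^K\varepsilon+K\delta\lesssim\delta .$$

Define $L_k^0W=\Phi_k[x\,\lambda_{k,x}(W)]$. Then $\|L_k^0\|\le M$ by (A2), and $L_k^0I=\Psi_k^O$. Moreover $(\oplus L^0)\Sigma^0$ is the window of $\Omega u(\Omega)$, which is within $s_1\varepsilon$ of $I_p$. So $L^0$ is feasible in Step 3 with objective value $\lesssim\delta$, and $\hat L$ also has value $\lesssim\delta$.

Hence $D_k=\hat L_k-L_k^0$ satisfies $|(\oplus D)\Sigma|\lesssim\delta$. Since $D_kI=\hat\Psi_k-\Psi_k^O$, Lemma 5 completes the proof. ∎

## C Proof of Lemma 5: Rigidity

We may assume $\eta\le1$. By symmetry it suffices to bound $D_1I$.

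**Part I: The functional equation.** For $x\in J_k$ put
$$g_k(x,s)=\lambda_{k,x}\big(D_kG_k(s-x)\big),\qquad q_k(x)=\lambda_{k,x}(D_kI).$$
Primes denote derivatives in $x$ at fixed $s$. For $i\le2$, the function $s\mapsto g_k^{(i)}(x,s)$ is analytic off $x-E_k$. It obeys the growth bound of Lemma 2, even after multiplication by $s$. The expansion of $G_k$ gives
$$s\,g_k^{(i)}(x,s)\to q_k^{(i)}(x)\qquad(s\to\infty).\tag{5}$$

Define $g_k^0$ like $g_k$, with $\Phi_k[u(\cdot+z)]$ in place of $G_k(z)$. If $s-x\in\sum_{j\ne k}E_j$, then $g_k-g_k^0$ and its first two derivatives are $\lesssim\varepsilon$.

Apply $\lambda_{1,x_1}\otimes\dots\otimes\lambda_{K,x_K}$ to $(\oplus D)\Sigma^0$. Since $\lambda_{j,x}(\Phi_jq)=q(x)$ on $\mathcal P_r$, the result is exactly
$$e(x_1,\dots,x_K)=\sum_kg_k^0(x_k,s),\qquad s=\sum_kx_k .$$
This polynomial has degree at most $r$ in each variable and is $\lesssim\eta$ on $\prod_kJ_k$. By Markov's inequality, so are its partial derivatives of order at most two.

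The operator $\partial_k-\partial_l$ annihilates $s$. For distinct $k,l,m$, which exist because $K\ge3$, it follows that
$$(\partial_k-\partial_l)e=(g_k^0)'-(g_l^0)',\qquad(\partial_k-\partial_m)(\partial_k-\partial_l)e=(g_k^0)''.$$
Therefore, on $\prod_kJ_k$ and for all $k,l$,
$$\Big|\sum_kg_k(x_k,s)\Big|\lesssim\eta,\qquad|g_k'(x_k,s)-g_l'(x_l,s)|\lesssim\eta,\qquad|g_k''(x_k,s)|\lesssim\eta .\tag{6}$$

Applying the functionals only in modes $2,\dots,K$ gives, with $z=x_2+\dots+x_K$,
$$\Big|D_1G_1(z)+\Phi_1\Big[y\mapsto\sum_{l\ge2}g_l^0(x_l,y+z)\Big]\Big|\lesssim\eta .\tag{7}$$
The same bound holds with $g_l$ in place of $g_l^0$.

**Part II: The sharp exponent when $J_k=E_k$.** Let $A=[-\Lambda,0]$ and $B=[s_0,s_1-\Lambda]$. Since $\alpha_1-E_1\subseteq A$ and $\alpha_1+Z_1\supseteq B$, the maximum principle gives $\omega_{-E_1,Z_1}(\infty)\ge\gamma$.

The second term in (7) lies in $\mathcal U_1$. So $z\,\Pi_1^\perp D_1G_1(z)$ is $\lesssim\eta$ on $Z_1$. By (6), so is $z\,g_1''(x,x+z)$ for each $x\in E_1$. Lemma 2 at $z=\infty$, together with (5), gives
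$$|\Pi_1^\perp D_1I|\lesssim\eta^\gamma,\qquad\sup_{E_1}|q_1''|\lesssim\eta^\gamma .\tag{8}$$

It remains to bound the slope of $q_1$. Given $s\in B$, choose $x_k\in E_k$ with sum $s$. For $y\in[\alpha_k,x_k]$ we have $s-x_k\le s-y\le s_1-\beta_k$, so $s-y\in Z_k$. Hence $|g_k''(y,s)|\lesssim\eta$ by (6).

Taylor's formula and the second bound in (6) now give
$$\big|g_k(x_k,s)-g_k(\alpha_k,s)-(x_k-\alpha_k)\,g_1'(\alpha_1,s)\big|\lesssim\eta .$$
Sum over $k$ and use the first bound in (6). This shows that
$$f(s)=\sum_kg_k(\alpha_k,s)+(s-s_0)\,g_1'(\alpha_1,s)$$
is $\lesssim\eta$ on $B$. The function $f$ is analytic off $A$, and $f(\infty)=q_1'(\alpha_1)$ by (5). Lemma 2 gives $|q_1'(\alpha_1)|\lesssim\eta^\gamma$.

With (8), this shows that $|q_1-q_1(\alpha_1)|\lesssim\eta^\gamma$ on $E_1$. The claim follows because $D_1I=\Phi_1q_1+\Pi_1^\perp D_1I$.

**Part III: General $J_k$.** Let $j_l$ be the left endpoint of $J_l$, and put $z_0=\sum_{l\ge2}j_l$. By (6) and Lemma 2,
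$$|g_2''(x,x+\zeta)|\lesssim\eta^c\qquad\text{for all }x\in J_2,\ \zeta\in[\alpha_1,s_1].$$
In (7) take $x_l=j_l$ for $l\ge3$ and $x_2=j_2+z-z_0$, and expand $g_2$ about $j_2$. It follows that
$$Y(z)=D_1G_1(z)+\Phi_1\Big[y\mapsto\sum_{l\ge2}g_l(j_l,y+z)+(z-z_0)\,g_2'(j_2,y+z)\Big]$$
is $\lesssim\eta^c$ on the interval $z_0-j_2+J_2$.

The function $Y$ is analytic off $[-s_1,z_0-\alpha_1]$ and obeys the growth bound. By Lemma 2, $|Y|\lesssim\eta^\theta$ on the circle $|z|=2s_1$.

Put $b=q_2'(j_2)$. By (5), there is a real $a$ such that
$$Y(z)=bI+z^{-1}\big(D_1I-b\Psi_1^O-aI\big)+O(z^{-2}).$$
By Cauchy's estimates both displayed coefficients are $\lesssim\eta^\theta$. Hence $|b|\lesssim\eta^\theta$, and then $|D_1I-aI|\lesssim\eta^\theta$. ∎

## D Proofs of Lemmas 2, 3 and 4

### D.1 Proof of Lemma 2

The case $\eta\ge1$ is trivial. Otherwise write $\omega=\omega_{A,B}$ and $h=1/\log(e/\eta)$. By (A3), $1/h\lesssim1$.

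Comparison with the Green function of the complement of $A$ gives $\omega(z)\le C\operatorname{dist}(z,A)^{1/2}$. So $|f|\lesssim h^{-6}\lesssim1$ wherever $\omega\ge h$.

Since $\eta^{-h}\le e$, we have $|f|\eta^{-\omega}\lesssim1$ on the boundary of $\{h<\omega<1\}$. The logarithm of $|f|\eta^{-\omega}$ is subharmonic in this region, so the bound holds inside as well. At points of the fixed compact set where $\omega<h$, we have $|f|\lesssim1$ and $\eta^{\omega}\ge1/e$. ∎

### D.2 Proof of Lemma 3

We may assume $\tau\le1$. Each map $f\mapsto\langle I,\Phi_jf\rangle$ is integration against a probability measure on $E_j$. Let $\mu$ be the convolution of these measures over $j\ne k,l$, and put
$$Y(z)=P^\perp\int G_k(z+w)\,d\mu(w).$$
This function is analytic off $-\sum_{j\ne l}E_j$. Applying $\lambda_{l,z}$ in mode $l$ of $P^\perp R_k^0$ shows that $|Y|\lesssim\tau$ on $J_l$. By Lemma 2, $|Y|\lesssim\tau^c$ on $|z|=2s_1$.

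The first two Laurent coefficients of $Y$ are $P^\perp I$ and $-P^\perp(\Psi_k^O+I\int w\,d\mu)$. This bounds $P^\perp I$ and $P^\perp\Psi_k^O$.

Next, for $t\ge0$,
$$\frac1{2\pi i}\oint_{|z|=2s_1}e^{tz}Y(z)\,dz=\Big(\int e^{-tw}d\mu(w)\Big)P^\perp\Phi_k[e^{-tx}].$$
The scalar factor is at least $e^{-s_1t}$, so $|P^\perp\Phi_k[e^{-tx}]|\lesssim\tau^ce^{3s_1t}$. Formula (1) then gives
$$|P^\perp\Sigma|\lesssim\int_0^\infty\min\{e^{-s_0t},\ \tau^ce^{3s_1t}\}\,dt\lesssim\tau^\theta .\qquad∎$$

### D.3 Proof of Lemma 4

Let $\delta$ be as in (4) for the current projections; note that $\delta\le C$. We first show that for a constant $\kappa>0$,
$$|P_k^\perp P_l^\perp\Sigma|\lesssim\delta^{1+\kappa}\qquad(k\ne l).\tag{9}$$

Take $k=1$ and $l=2$. Let $F_w$ be the window of the spectral projection of $\Psi_3\oplus\dots\oplus\Psi_K$ at the eigenvalue $w$. Let $\Gamma$ be a circle in the open left half-plane enclosing $-E_1$. The residue theorem gives
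$$P_1^\perp P_2^\perp\Sigma=\sum_wY_w\otimes F_w,\qquad Y_w=\frac1{2\pi i}\oint_\Gamma P_1^\perp G_1(z)\otimes P_2^\perp G_2(w-z)\,dz .$$
The numbers $\langle F_w,F_{w'}\rangle$ are nonnegative and sum to one. So the left side has norm at most $\max_w|Y_w|$.

Applying the evaluation functionals in the other modes to $P_j^\perp\Sigma^0$ gives $|P_j^\perp G_j|\lesssim\delta$ on $Z_j$. Write $\omega_j=\omega_{-E_j,Z_j}$. By Lemma 2, the integrand of $Y_w$ is $\lesssim\delta^{v(z)}$, where
$$v(z)=\omega_1(z)+\omega_2(w-z).$$

For every $w\in\sum_{j\ge3}E_j$, the function $v$ equals $1$ on the two intervals $-E_1$ and $w+E_2$, and is superharmonic off them. It exceeds $1$ on $Z_1\setminus(w+E_2)$, which is nonempty because $K\ge3$. By the strong minimum principle, $v>1$ off the two intervals. Compactness gives $v\ge1+\kappa$ on $\Gamma$, uniformly in $w$. This proves (9).

Now consider one pass of Step 2, with new projections $P_k'$ and new value $\delta'\le\delta$. Write $P_{-k}=\prod_{j\ne k}P_j$. On $\mathcal A$ we have $|P_{-k}(\hat S-\Sigma)|\le(r+1)^{K-1}\varepsilon$. Also $P_{-k}\Sigma^0$ has mode-$k$ rank at most $r+1$. The Eckart–Young theorem therefore gives $|P_k'^\perp P_{-k}\Sigma|\lesssim\varepsilon$. Since $\mathcal V_k$ only grows,
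$$|P_k'^\perp\Sigma|\le|P_k'^\perp P_{-k}\Sigma|+\sum_{l\ne k}|P_k^\perp P_l^\perp\Sigma| .$$
By (9), $\delta'\le H(\varepsilon+\delta^{1+\kappa})$ with $H=(Mr)^C$.

Let $\delta_0\lesssim\varepsilon^\theta$ be the value after Step 1. If $H\delta_0^\kappa\le1/2$, each pass gives $\delta'\le H\varepsilon+\delta/2$. After $r$ passes, $\delta\le2H\varepsilon+2^{-r}\delta_0\lesssim\varepsilon$. If instead $H\delta_0^\kappa>1/2$, then $1\lesssim\varepsilon^{\theta\kappa}$. Thus $1\lesssim\varepsilon$, and the claim is trivial. ∎

## E Proof of Lemma 1: Concentration

We use the uniform Hanson–Wright inequality (Adamczak, 2015). Let $\mathbf x$ be a centered Gaussian vector with covariance at most $CI$. Let $Y=\sup_T(\mathbf x^TT\mathbf x-\mathbb E\,\mathbf x^TT\mathbf x)$, over a bounded set of symmetric matrices. Then, with probability at least $1-2e^{-t}$,
$$Y\le\mathbb EY+C\sqrt t\;\mathbb E\sup_T\|T\mathbf x\|_2+Ct\sup_T\|T\|_2 .\tag{10}$$

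Let $\mathbf x$ stack the $n$ samples, and let $\xi(W)$ be the centered version of $\mathbf x^T(I_n\otimes W)\mathbf x$. It suffices to show that
$$|\xi(W_1\otimes\dots\otimes W_K)|\le Cd\sqrt n\,\log^K(2d)\qquad\text{whenever all }\|W_k\|_F\le1 .$$

Let $\mathcal W_k(\rho)$ be the set of symmetric $d_k\times d_k$ matrices with rank at most $\rho$ and spectral norm at most $\rho^{-1/2}$. Order the eigenvalues of $W_k$ by absolute value and group them dyadically. This writes $W_k$ as a sum of one element of $\mathcal W_k(\rho)$ for each power of two $\rho\le d$. It is therefore enough to bound $|\xi|$ by $Cd\sqrt n$ on each product $\prod_k\mathcal W_k(\rho_k)$.

Relabel the modes so that $\rho_1\ge\rho_2\ge\cdots$. Fix $W_2,\dots,W_K$ and let $V$ be their Kronecker product, so that $\|V\|_F\le1$ and $\|V\|_2\le\rho_2^{-1/2}$. Apply (10) to $T=I_n\otimes W_1\otimes V$ with $W_1\in\mathcal W_1(\rho_1)$. Let $X_i$ be the mode-1 unfolding of the $i$th sample. The three terms of (10) are bounded as follows.

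- Each entry of $\sum_iX_iVX_i^T$ has variance at most $Cn$. Since $\|W_1\|_F\le1$, this gives $\mathbb EY\le Cd\sqrt n$.
- We have $\|T\mathbf x\|_2^2=\operatorname{tr}\big(W_1^2\sum_iX_iV^2X_i^T\big)\le\sup_{\|v\|_2=1}\|(I_n\otimes v^T\otimes V)\mathbf x\|_2^2$. For fixed $v$, the last norm has mean at most $C\sqrt n$ and Lipschitz constant at most $\rho_2^{-1/2}$. Gaussian concentration and a net over $v$ give $\mathbb E\sup_T\|T\mathbf x\|_2\le C(\sqrt n+\sqrt{d/\rho_2})$.
- Finally, $\|T\|_2\le(\rho_1\rho_2)^{-1/2}\le1/\rho_2$.

With $t=C'd\rho_2$, inequality (10) gives $Y\le Cd\sqrt n$.

For $k\ge2$, the set $\mathcal W_k(\rho_k)$ has a net of spectral-norm radius $\rho_k^{-1/2}/(4K)$ and size at most $e^{Cd\rho_2}$. Take a union bound over these nets and over all dyadic ranks. For large $C'$, the failure probability is at most $e^{-d}$.

The difference between a matrix and its net point has rank at most $2\rho_k$. It is thus $1/(4K)$ times a sum of two elements of $\mathcal W_k(\rho_k)$. By multilinearity, the full supremum is at most twice the maximum over the nets. ∎

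## F Proofs of Theorem 3 and Proposition 1

### F.1 Proof of Theorem 3

Put $\tau=\varepsilon^{1/4}$. The error is always at most $2M\sqrt d\le2M\varepsilon^{-4/3}$, so we may assume $2\varepsilon<\tau$.

Let $V$ be an element of a fixed orthonormal basis of $\mathcal U_l$. By (A2) with $J_l=E_l$, we have $\|V\|_2\le M$. For a unit vector $v$,
$$v^T[(\hat R_k-R_k)V]v=\frac{d_k}{np}\,\xi(vv^T\otimes V\otimes I).$$
The argument of $\xi$ has Frobenius norm $\sqrt{p/d_k}$ and spectral norm at most $M$. Apply the Hanson–Wright inequality with a net over $v$. With probability at least $1-e^{-d}$, for all $k$ and all such $V$,
$$\|(\hat R_k-R_k)V\|_2\le C\Big(\frac d{\sqrt{np}}+\frac{Md^2}{np}\Big)\lesssim\varepsilon .\tag{11}$$
Work on the intersection of this event with $\mathcal A$.

Since $\|\hat R_k-R_k^0\|\le2\varepsilon$, at most $r+1$ singular values of $\hat R_k$ reach $\tau$. Let $t\ge\tau$ be one of them, with left and right unit singular vectors $U$ and $W$. The adjoint of $R_k^0$ has range in $\mathcal U_l$, so $|\Pi_l^\perp W|\le2\varepsilon/\tau$. Decompose
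$$tU=R_k^0W+(R_k-R_k^0)W+(\hat R_k-R_k)\Pi_lW+(\hat R_k-R_k)\Pi_l^\perp W .$$

The first term lies in $\mathcal U_k$. The second is $\Phi_k$ applied to a function bounded by $\varepsilon$. The third has spectral norm $\lesssim\varepsilon$ by (11). The fourth has spectral norm at most $2\sqrt d\,\varepsilon^2/\tau\le2\varepsilon^{2/3}/\tau$. Hence the spectral-norm distance from $U$ to $\mathcal U_k$ is $\lesssim\varepsilon^{1/6}$.

As $|\hat\Psi_k|\le M$, there is $q\in\mathcal P_r$ with $\|\check\Psi_k-\Phi_kq\|_2\lesssim\varepsilon^{1/6}$.

Let $a$ attain the minimum in Theorem 2, so that $|a|\le2M$. Since $\|Q_k^\perp R_k\|\le2\tau$, Theorem 2 and Lemma 3 give $|\check\Psi_k-\Psi_k^O-aI|\lesssim\varepsilon^\theta$. Therefore
$$\|\Phi_k(q-x-a)\|_2\le\sup_{E_k}|q-x-a|\le M|\Phi_k(q-x-a)|\lesssim\varepsilon^\theta .$$
The triangle inequality gives the stated bound. Support recovery follows because the spectral norm dominates every entry. ∎

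### F.2 Proof of Proposition 1

Let $b_i$ indicate that node $i$ is observed, and put $Y(q)=N^{-1}\sum_{i,j}b_ib_j\,q(\Psi)_{ij}^2$. For $q\in\mathcal P_r$ with $\|q\|_\Psi=1$, we have $\mathbb EY(q)\ge\pi_0^2$. Changing one $b_i$ changes $Y(q)$ by at most $2M_1^2/N$.

Apply McDiarmid's inequality with deviation $\pi_0^2/4$ on a $1/4$-net of this unit sphere, of size at most $9^{r+1}$. With the stated probability, $Y(q)\ge\pi_0^2\|q\|_\Psi^2/2$ on all of $\mathcal P_r$.

Now $|\Phi q|^2=(N/|O|)\,Y(q)\ge Y(q)$, which gives the first inequality of (A2). The second follows from $Y(xq)\le\beta^2\|q\|_\Psi^2\le2\beta^2\pi_0^{-2}Y(q)$. ∎

## G Proofs of the Lower Bounds

### G.1 Building blocks

We specify models through their maps $\Phi_k$, using a finite version of Naimark's dilation.

**Lemma 6.** *Let $\Phi f=\int f\,dF$, where $F$ is a measure on an interval $E$ with positive semidefinite $d\times d$ values and total mass $I$. For every $m$ there is a finite symmetric $\Psi$ with spectrum in $E$, and a window $O$, such that $[q(\Psi)]^O=\Phi q$ on $\mathcal P_m$.*

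*Proof.* Give the $\mathbb R^d$-valued polynomials of degree at most $m$ the form $\int f^T\,dF\,g$, and factor out null vectors. Let $\Psi$ be the compression of multiplication by $x$ to this space. Its spectrum lies in $E$. The constant polynomials $e_i$ are orthonormal, and $\Psi^je_i=x^je_i$ for $j\le m$. Take the $e_i$ as the observed coordinates. ∎

For $m>r$, this realization has the target $\Phi x$ and satisfies (A2) whenever $\Phi$ does. As $m\to\infty$, its covariance tends to the one given by (1).

Let $\bar f$ and $\|f\|_*$ denote the mean and the $L^2$ norm under the arcsine law on $E_k$. This law has density bounded below. Let $T_{k,m}$ be the weighted $m$-cycle with diagonal $(\alpha_k+\beta_k)/2$ and edge weight $(\beta_k-\alpha_k)/4$. Expanding in Chebyshev polynomials shows that, for $q\in\mathcal P_r$ and $2r<m$,
$$|q(T_{k,m})|=\|q\|_*,\qquad\sup_{E_k}|q|\le\sqrt{2r+1}\,\|q\|_* .$$
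So for $r\ge C$, (A2) holds with $M=r$ whenever
$$|\Phi_kq|\ge\tfrac14\|q\|_*\quad\text{on }\mathcal P_r .\tag{12}$$

For a bounded real function $\sigma$ on $E_k$, write $\sigma(f)=\int f\sigma\,dx$ and $\hat\sigma(z)=\int\sigma(x)(x+z)^{-1}dx$.

### G.2 Proof of Theorem 4

Relabel the axes so that $E_1$ is the longest interval. Then $\omega_{-E_1,Z_1}(\infty)=\gamma$.

**An extremal perturbation.** For $0<\delta<1$ we construct $\sigma$ on $E_1$ with
$$|\sigma|\le1,\qquad\sigma(1)=0,\qquad\sup_{Z_1}|\hat\sigma|\le\delta,\qquad|\sigma(x)|\ge c\delta^\gamma ,\tag{13}$$
where $\sigma(1)$ and $\sigma(x)$ are the zeroth and first moments.

Let $\phi$ map the complement of $(-E_1)\cup Z_1$ conformally onto an annulus $1<|w|<\rho$. Arrange that $Z_1$ corresponds to the unit circle and that $\phi(\infty)>0$. Then $\phi(\infty)=\rho^{1-\gamma}$, and $\phi$ commutes with conjugation by uniqueness. Put
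$$j=\lceil\log(1/\delta)/\log\rho\rceil,\qquad f=(\phi^j+\phi^{-j})/(2\rho^j).$$

The function $f$ is bounded, and its imaginary part tends to zero on $Z_1$. By Schwarz reflection it extends analytically across $Z_1$. It satisfies $|f|\le1$ everywhere, $|f|\le\delta$ on $Z_1$, and $f(\infty)\ge\rho^{-j\gamma}/2\ge c\delta^\gamma$.

Let $\chi$ map the complement of $-E_1$ conformally onto the unit disc, with $\chi(z)\sim c/z$ at infinity. Then $f\chi^2$ is bounded by $1$, commutes with conjugation, and is $O(z^{-2})$. Shrinking the contour in Cauchy's formula onto $-E_1$ gives $f\chi^2=\hat\sigma$ for a real $\sigma$ with $|\sigma|\le1/\pi$. Comparing the coefficients of $z^{-1}$ and $z^{-2}$ proves (13).

**The models.** A random symmetric sign matrix with zero diagonal has spectral norm at most $C\sqrt d$ with probability at least $1/2$. Greedy packing in Hamming distance, followed by rescaling, therefore gives $e^{cd^2}$ symmetric zero-diagonal matrices $V$ of order $\lfloor d/2\rfloor$. They satisfy $\|V\|_2\le1$ and are at pairwise Frobenius distance at least $c\sqrt d$.

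For $k\ge2$, let $\Psi_k=T_{k,d}$ be fully observed. On the first axis use the block diagonal map
$$\Phi_Vf=\operatorname{diag}\big(f(T_{1,\lceil d/2\rceil}),\ \bar fI+c_1\sigma(f)V\big).$$
For a small constant $c_1\le1$ this has the form required in Lemma 6. The first block gives (12).

By (13), the off-diagonal parts of the targets $\Phi_Vx$ are pairwise $c\delta^\gamma$ apart. The covariances satisfy
$$\Sigma_V-\Sigma_0=c_1\operatorname{diag}(0,V)\otimes\hat\sigma(\Psi_2\oplus\dots\oplus\Psi_K),$$
where $\Sigma_0$ corresponds to $V=0$. This difference has spectral norm at most $\delta$.

Realize the models by Lemma 6, with $m$ so large that the norm is at most $2\delta$. All covariances have spectrum in $[1/s_1,1/s_0]$. So the $n$-sample Kullback–Leibler divergence of each model from $N(0,\Sigma_0)$ is at most $Cnp\delta^2$. Take $\delta=c_2d/\sqrt{np}$ with $c_2$ small. Fano's inequality gives the theorem. ∎

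### G.3 Proof of Theorem 5

Put $\Phi_kf=\frac12f(T_{k,d})+\frac12\bar fI$ for $k=1,2$. On $\mathcal P_r$,
$$|\Phi_kq|=\tfrac12\|q+\bar q\|_*\ge\tfrac12\|q\|_* .$$

Fix a nonzero bounded $\sigma_2$ on $E_2$ with $\sigma_2(1)=0$. Its transform $\hat\sigma_2$ is analytic, nonzero and vanishes at infinity, so it is not affine on $E_1$. Hence there is a bounded $\sigma_1$ on $E_1$ with
$$\sigma_1(1)=0,\qquad\sigma_1(\hat\sigma_2)=0,\qquad\sigma_1(x)=1 .$$
Define
$$\Phi_1'f=\Phi_1f+t\,\sigma_1(f)\,\Phi_1\hat\sigma_2,\qquad\Phi_2'f=\Phi_2f-t\,\sigma_2(f)\,\Phi_2\hat\sigma_1 .$$
For a small constant $t>0$ these maps have the form required in Lemma 6. They also satisfy (12), because $|\sigma_k(q)|\le C\|q\|_*$.

Expand $(\Phi_1'\otimes\Phi_2')[1/(x_1+x_2)]$ in $t$. The two linear terms are $\pm t\,\Phi_1\hat\sigma_2\otimes\Phi_2\hat\sigma_1$ and cancel. The quadratic term carries the factor $\sigma_1(\hat\sigma_2)=0$. So the two pairs of maps give the same $\Sigma$. By Lemma 6, for any $n$ they have realizations whose $n$-sample laws are within $1/3$ in total variation.

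The first targets differ by $t\,\Phi_1\hat\sigma_2$. The matrix $\hat\sigma_2(T_{1,d})$ is circulant, so $|\operatorname{offd}\hat\sigma_2(T_{1,d})|^2$ is the variance of $\hat\sigma_2$ over the spectrum of $T_{1,d}$. This tends to a positive limit as $d\to\infty$. The targets are therefore $2c$ apart, and Le Cam's two-point argument completes the proof. ∎

## H Proof of Theorem 1

**Part I: Generic Cauchy tensors are rigid.** Let $\mathcal C$ be the $N\times\dots\times N$ tensor with entries $1/(x_{1,i_1}+\dots+x_{K,i_K})$. Call a solution of $(\oplus D)\,\mathcal C=0$ *trivial* if the $D_k$ are scalars with sum zero. We claim that for generic nodes $x_{k,i}$, every solution is trivial. This is a rank condition on a matrix that is rational in the nodes, so one example suffices. Its nodes need not be positive.

Choose the nodes for $k\ge2$ generically, and set $x_{1,i}=t-\sum_{k\ge2}x_{k,i}$. Then $t\,\mathcal C=\mathcal I+t\,\mathcal C_t$, where $\mathcal I=\sum_ie_i^{\otimes K}$. As $t\to0$, the tensor $\mathcal C_t$ tends to a tensor $\mathcal C_0$ whose off-diagonal entries are all nonzero.

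Suppose that along some sequence $t\to0$ there are unit-norm solutions $D^t$ orthogonal to the trivial ones. Let $D$ be a limit point. Then $(\oplus D)\,\mathcal I=0$. Since $K\ge3$, the entry $(j,i,\dots,i)$ of this equation reads $(D_1)_{ji}=0$ for $j\ne i$. In the same way every $D_k$ is diagonal.

At a multi-index with at least three distinct values, $(\oplus D^t)\,\mathcal I$ vanishes, and hence so does $(\oplus D^t)\,\mathcal C_t$. In the limit, $\sum_k(D_k)_{i_ki_k}=0$ at every such multi-index.

Compare $(i,j,l,\dots,l)$ with $(i',j,l,\dots,l)$ for four distinct indices, which exist because $N\ge4$. This shows that $D_1$ is scalar, and likewise every $D_k$. So $D$ is trivial, which is a contradiction.

**Part II: Recovery.** Let $F_{k,i}$ be the window of the $i$th rank-one spectral projection of $\Psi_k$, and $x_{k,i}$ the corresponding eigenvalue. For almost all $\Psi_k$, the $N$ matrices $F_{k,i}$ are linearly independent. By analyticity it is enough to give one example. Take $N$ vectors spanning $\mathbb R^{d_k}$ with independent outer products, whiten them, and complete the resulting $d_k$ orthonormal rows to an orthogonal matrix.

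In the bases $F_{k,i}$, the tensor $\Sigma$ has coordinates $\mathcal C$. Cauchy matrices with distinct nodes are invertible, so the mode-$k$ column space of $\Sigma$ is the $N$-dimensional span of the $F_{k,i}$. On this space, $L_kF_{k,i}=x_{k,i}F_{k,i}$ defines a solution of (3), and $L_k^jI=[\Psi_k^j]^O$ for all $j$.

Consider a second model $(\Psi_k')$ with at most $N$ nodes per axis and the same $\Sigma$. The windows of its rank-one spectral projections must span this column space, so they form a basis of it. They define a second solution $L'$ of (3). By Part I, $L_k'=L_k+a_k$ with $\sum_ka_k=0$. Thus
$$[(\Psi_k')^j]^O=[(\Psi_k+a_kI)^j]^O\qquad\text{for all }j\ge0 .$$

The two families $(\Psi_k+a_kI)^je_i$ and $(\Psi_k')^je_i$, for $i\in O_k$ and $j\ge0$, therefore have the same Gram matrix. The first family spans $\mathbb R^N$, because the spectrum is simple and no eigenvector vanishes on $O_k$. The orthogonal map carrying the first family to the second is the required $U_k$. ∎
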